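# MDL agrees with its own hindsight

Claude

*Autonomous unpublished manuscript*

## Motivation

An MDL learner holds one explanation at a time and replaces it when a better one appears. Each new explanation also says what the learner *should* have predicted earlier. So we can audit the learner without knowing the truth: compare the forecasts it issued with those of its present explanation.

The audit can go badly. Allow two equally simple models, coins with biases $1/3$ and $2/3$, and present the data $0\,11\,00\,11\,00\ldots$ The learner changes sides forever, and its disagreement with its present opinion grows linearly with time.

## Challenge

Take a rich class, such as all polynomial-time measures, and an arbitrary data string. **How far can MDL be from its own hindsight?**

Suppose model complexity is penalized by a factor $\alpha>1$. We show that the total squared disagreement is at most a constant times the complexity of the most complex model used so far. No source and no randomness are assumed.

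As a consequence, Milovanov's quadratic bounds on prediction error become **linear**, which is optimal. We need one closure property beyond his assumptions. Without it, we show that his bounds are tight up to logarithmic factors.

## Forecasts, scores and hindsight error

Write $y\preceq x$ if $y$ is a prefix of $x$, and $y\prec x$ if it is a proper prefix. The symbol $\log$ means $\log_2$.

A **forecaster** $f$ gives the probability $f(y)$ that history $y$ is followed by 1. It generates a measure $\mu_f$. The forecaster of a measure $Q$ is $q(y)=Q(y1)/Q(y)$, with $q(y)=1/2$ if $Q(y)=0$. Put

$$B_x(f)=\sum_{i<|x|}\bigl(x_{i+1}-f(x_{1:i})\bigr)^2,\qquad \|f-g\|_x^2=\sum_{y\prec x}\bigl(f(y)-g(y)\bigr)^2 .$$

Our class $\mathcal A=\{P_e:e\in\mathbb N\}$ of probability measures always has Milovanov's two properties.

1. **Enumeration.** $P_e(x)$ is a rational number, exactly computable from $e$ and $x$.
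2. **Mixing.** An index of a finite rational mixture is computable from the indices and weights of its components.

Let $K$ be prefix complexity for an optimal machine $U$, and let $K_{\mathcal A}(Q)=\min\{K(e):P_e=Q\}$. All complexities are at least 1.

Fix a real $\alpha>1$ and a slack $s\ge0$. The **score** of $Q$ at $x$ is $\alpha K_{\mathcal A}(Q)-\log Q(x)$. We consider only strings where some score is finite. A model is **admissible** at $x$ if its score is within $s$ of the minimum.

MDL chooses any admissible $Q_x$ and predicts $h(x)=Q_x(1\mid x)$. Exact MDL is the case $s=0$. Define the **hindsight error** and the largest complexity used:

$$H(x)=\sum_{y\prec x}\bigl(Q_y(1\mid y)-Q_x(1\mid y)\bigr)^2,\qquad J(x)=\max_{y\preceq x}K_{\mathcal A}(Q_y).$$

For a source $P$ with forecaster $p$, the total prediction error is $L_\alpha(\omega,P)=\sup_n\|h-p\|^2_{\omega_{1:n}}$. Fix a universal lower semicomputable semimeasure $M$. The deficiency of a finite or infinite sequence $x$ is

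$$D(x\mid P)=\max\Bigl\{0,\ \sup_{y\preceq x}\log\frac{M(y)}{P(y)}\Bigr\}.$$

For $P\in\mathcal A$, an infinite sequence is Martin-Löf (ML) random exactly when its deficiency is finite. We also use the standard bounds

$$\log P(x)\le\log M(x)+K_{\mathcal A}(P)+O(1),\tag{1}$$

$$P\{\omega:D(\omega\mid P)>d\}\le2^{-d}.\tag{2}$$

Constants in $O(\cdot)$ depend only on $\alpha$, $s$, $U$, $M$ and the presentation of $\mathcal A$.

## The earlier bounds are exponential or quadratic

Solomonoff's predictor has expected total error $O(K(P))$, but it fails to converge on some ML-random sequences. MDL avoids this failure, with weaker known rates.

*Solomonoff, Complexity-Based Induction Systems (1978); Lattimore–Hutter, On Martin-Löf (Non-)Convergence of Solomonoff's Universal Mixture (2015); Milovanov, arXiv:2005.03467.*

**Theorem 1 (Poland–Hutter, 2005; Li–Mao–Teng–Yang, 2026).** In a countable class with a prefix code, MDL with fixed $\alpha\ge1$ and fixed slack has expected total error $O(2^k)$, where $k$ is the code length of the source. Some classes attain this order.

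*arXiv:cs/0506022 for $\alpha=1$, $s=0$; arXiv:2606.04834 in general.*

**Theorem 2 (Milovanov, 2026).** Assume properties 1 and 2, with $\alpha>1$ and $s=0$. For $P\in\mathcal A$, $k=K_{\mathcal A}(P)$ and $D=D(\omega\mid P)$,

$$L_\alpha(\omega,P)=O\bigl((k+D)^2\bigr),\qquad \mathbb E_PL_\alpha=O(k^2).$$

*Milovanov, Prediction and MDL for infinite sequences, UAIASI talk, 9 November 2026, Theorem 7.*

His proof finds linearly many possible winners and charges linear error to each. We will charge each of them a constant.

## A class whose forecasts can be combined

An **expression** is a finite term built from indices, standing for their forecasters, by the following operations.

- Pointwise $\max(f,g)$ and $\min(f,g)$.
- A small step from $f$ towards $g$: $\operatorname{step}(f,g)=f+\tfrac14f(1-f)(g-f)$.
- A switch, given $f,g,f',g'$ and an integer $\theta$. Follow $f$ before the first history $y$ with $B_y(f')-B_y(g')>\theta$. Follow $g$ at $y$ and afterwards.

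Our additional property is:

3. **Combination.** From an expression $F$ we can compute an index of $\mu_F$.

We also treat a different assumption, which Milovanov uses for $\alpha=1$ in Theorem 8 of his talk.

3′. **Finite words.** From a word $w$ we can compute an index of $\delta_w$, the point mass at $w000\ldots$

## Example: polynomial-time measures

Let an index consist of a program for rational forecasts and a polynomial time limit. A forecast defaults to $1/2$ if the program does not deliver a valid one in time. Mixtures and expressions again run in polynomial time, with a limit we can compute. This class has properties 1, 2, 3 and 3′.

The same holds for primitive recursive forecasters, and for forecasters provably total in Peano arithmetic. Any class with property 1 extends to a class with all these properties, by taking nested mixtures, expressions and words as indices.

## The hindsight error is linear on every string

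Put $\kappa(n)=\min_{m\ge n}K(m)$. This inverse busy beaver function grows more slowly than every unbounded nondecreasing computable function.

**Theorem 3.** Let $\alpha>1$. For every string $x$:

- (a) with property 3, $\;H(x)=O\bigl(J(x)\bigr)$;
- (b) with property 3′, $\;H(x)=O\bigl(\kappa(|x|)\,J(x)\bigr)$.

We prove both parts together. Fix $x$, and write $\kappa=1$ in case (a) and $\kappa=\kappa(|x|)$ in case (b). Every expression $F$ has a model $R\in\mathcal A$ such that

$$R=\mu_F\text{ on all prefixes of }x,\qquad K_{\mathcal A}(R)\le K(F)+O(\kappa).\tag{3}$$

In case (a) this is immediate. In case (b), choose $m\ge|x|$ with $K(m)=\kappa$ and take $R=\sum_{|w|=m}\mu_F(w)\delta_w$.

## Proof, first part: a selected model has no cheap improvement

We begin with a standard betting inequality, of the kind used in Vovk's defensive forecasting.

**Lemma 1.** If $\mu_f(z)>0$ and $r=\operatorname{step}(f,g)$, then

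$$2\bigl(B_z(f)-B_z(g)\bigr)+\|f-g\|_z^2\le16\ln\frac{\mu_r(z)}{\mu_f(z)}.$$

*Proof.* Consider one step with outcome $b$. Put $\Delta=g-f$ and $\eta=\Delta(b-f)/4$. The likelihood ratio is multiplied by $1+\eta$, and $B(f)-B(g)$ increases by $8\eta-\Delta^2$. Since $|\eta|\le|\Delta|/4\le1/4$,

$$16\ln(1+\eta)\ge16\eta-16\eta^2\ge2(8\eta-\Delta^2)+\Delta^2 .$$

Sum over the steps. ∎

**Lemma 2.** Let $Q=P_e$ be admissible at $z\preceq x$, with forecaster $q$. Let $g$ be an expression with $K(e,g)\le K_{\mathcal A}(Q)+d$, where $d\ge0$. Then:

- (a) $2\bigl(B_z(q)-B_z(g)\bigr)+\|q-g\|_z^2\le O(d+\kappa)$;
- (b) $B_y(q)-B_y(g)\le O(d+\kappa)$ for every $y\preceq z$.

*Proof.* Apply (3) to $\operatorname{step}(q,g)$. The resulting model has $K_{\mathcal A}(R)\le K_{\mathcal A}(Q)+d+O(\kappa)$. Admissibility gives $\log(R(z)/Q(z))\le O(d+\kappa)$, so Lemma 1 proves (a).

For (b), we use the familiar trick of saving a gain. Suppose $B_y(q)-B_y(g)>\theta$ for a positive integer $\theta$. Let $g'$ follow $g$ until this difference first exceeds $\theta$, and then follow $q$. Then $B_z(q)-B_z(g')>\theta$. Describing $g'$ costs at most $2\log\theta+O(1)$ extra bits. By (a), $\theta\le O(d+\log\theta+\kappa)$, and hence $\theta=O(d+\kappa)$. ∎

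## Proof, second part: each possible winner knows its predecessors

**Lemma 3.** There are a constant integer $c\ge 0$ and a finite or infinite list $e_1,e_2,\ldots$ with the following properties, where $n_j=K(e_j)$.

- (a) Every model $Q$ that is admissible somewhere equals some $P_{e_j}$ with $n_j=K_{\mathcal A}(Q)$.
- (b) $n_i\le n_j+c$ for $i<j$, and $j=O(n_j)$.
- (c) $K(e_1,n_1,\ldots,e_j,n_j)\le n_j+O(1)$.

Step 1 below is Milovanov's block argument. Steps 2 and 3 adapt the usual reasoning about standard models in algorithmic statistics.

*See Vereshchagin–Shen, Algorithmic Statistics: Forty Years Later (2017).*

**1. A winner is among the last programs of its length.**
Enumerate the halting programs of $U$. Divide those of each length $n$, in order of appearance, into blocks of size $2^r$. Give each complete block weight $2^{r-n}$. These weights sum to at most 1. By the Kraft–Chaitin theorem, the uniform mixture of the models in a complete block has complexity at most $n-r+2\log r+c_0$, with $c_0$ independent of $n$ and $r$.

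Suppose such a block contains a shortest program for $Q$. Wherever $Q$ has finite score, the mixture beats it by at least $(\alpha-1)r-\alpha(2\log r+c_0)$. Fix $r$ so that this exceeds $s$. Then $Q$ is never admissible.

Call a program $p$ a **candidate** if $|p|=K(U(p))$ and it is among the last $2^r$ halting programs of its length. List the candidates $p_1,p_2,\ldots$ in order of appearance, and put $e_j=U(p_j)$. This gives (a).

**2. Much shorter programs have already halted.**
Suppose a program $p'$ of length $n_j-d$, with $d\ge1$, appears after $p_j$. At that moment, $p_j$ is among the last $2^r$ programs of length $|p'|+d$ seen so far. Thus $p'$, $d$ and $r$ more bits determine $e_j$, so

$$n_j\le n_j-d+2\log d+O(1).$$

Hence $d\le c$ for a constant $c$. It follows that $p_1,\ldots,p_j$ all have length at most $n_j+c$. There are at most $2^r$ candidates of each length, which proves (b).

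**3. A candidate determines the earlier candidates.**
Given $p_j$, run the enumeration until it appears. By step 2, we now know all halting programs shorter than $n_j-c$, and hence which of them are candidates.

Every other $p_i$ with $i\le j$ has one of $2c+1$ lengths. It is among the last $2^r$ programs of that length seen so far. So $(2c+1)2^r$ extra bits identify all these candidates, proving (c). ∎

## Proof, third part: two envelopes contain every forecast

We construct a forecaster that lies above $h$ and yet predicts almost as well as $Q_x$. The starting point is the identity

$$B_y(\max(f,g))-B_y(f)=B_y(g)-B_y(\min(f,g)).\tag{4}$$

If adding a candidate $g$ to a running maximum $f$ is costly, then $\min(f,g)$ improves on $g$. By Lemma 3, this improvement is cheap to describe. By Lemma 2, $g$ can then be discarded.

The construction was suggested by the pathwise proof of Doob's maximal inequality, with model complexity in place of time.

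*Acciaio–Beiglböck–Penkner–Schachermayer–Temme, A Trajectorial Interpretation of Doob's Martingale Inequalities (2013).*

**1. The construction.**
Let $q_j$ be the forecaster of $P_{e_j}$, and put $\ell_j=n_j+(c+1)j$. Lemma 3(b) gives

$$j\le\ell_j=O(n_j),\qquad \ell_j-\ell_i\ge\max\{j-i,\;n_j-n_i\}\quad(i<j).\tag{5}$$

Let $t=C\kappa$, where $C$ is a large integer constant chosen in step 3. We define **anchors** $a_j$ and **upper envelopes** $u_j$, starting with $a_1=u_1=q_1$. For $j\ge2$, say that

- $j$ **takes over** at the first history $y$ with $B_y(a_{j-1})-B_y(q_j)>t\ell_j$;
- $j$ **is dropped** at the first history $y$ with $B_y(q_j)-B_y(\min(u_{j-1},q_j))>t$.

Define three switches:

| Forecaster | Initially follows | Switches when | Then follows |
|---|---|---|---|
| $a_j$ | $a_{j-1}$ | $j$ takes over | $q_j$ |
| $v_j$ | $\max(u_{j-1},q_j)$ | $j$ is dropped | $u_{j-1}$ |
| $u_j$ | $v_j$ | $j$ takes over | $q_j$ |

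These are expressions, computable from $t$ and $e_1,n_1,\ldots,e_j,n_j$.

**2. Each candidate costs at most $t+1$.**
For every string $z$ and every $j$,

$$B_z(a_j)\le B_z(q_j)+t\ell_j+1,\tag{6}$$

$$B_z(u_j)\le B_z(a_j)+(t+1)j.\tag{7}$$

Both are clear for $j=1$. For (6), the difference $B(a_j)-B(q_j)$ starts at zero and changes by at most 1 per step. It is frozen as soon as it exceeds $t\ell_j$.

The same reasoning and (4) give $B_y(v_j)\le B_y(u_{j-1})+t+1$ for every $y$. Now let $y\preceq z$ be the history where $j$ takes over, or $y=z$ if there is none. Then

$$B_z(u_j)-B_z(a_j)=B_y(v_j)-B_y(a_{j-1})\le B_y(u_{j-1})-B_y(a_{j-1})+t+1.$$

Induction proves (7).

**3. A selected model stays below the envelope.**
For each $z\preceq x$, choose $i(z)$ representing $Q_z$ as in Lemma 3(a). Fix $z$ and write $i=i(z)$.

First, $i$ is not dropped at any $y\preceq z$. For $i\ge2$, apply Lemma 2(b) to $g=\min(u_{i-1},q_i)$. Lemma 3(c) allows $d=2\log t+O(1)$. Therefore $B_y(q_i)-B_y(g)\le O(\log t+\kappa)$, which is at most $t$ when $C$ is large.

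Second, no $j>i$ takes over at any $y\preceq z$. Otherwise take the least such $j$, and put $m=\ell_j-\ell_i\ge1$. The anchors $a_{j-1}$ and $a_i$ agree on all prefixes of $z$. The takeover condition and (6) give

$$B_y(q_i)-B_y(q_j)>tm-1.$$

On the other hand, Lemma 3(c) and (5) give

$$K(e_i,e_j)\le n_j+2\log(j-i)+O(1)\le n_i+O(m).$$

So Lemma 2(b) yields $C\kappa m-1\le O(m+\kappa)$. This is impossible for large $C$, since the implied constants in this step do not depend on $C$.

The first claim gives $u_i(z)\ge q_i(z)$. The second gives $u_j(z)\ge u_{j-1}(z)$ for $j>i$, and shows that the later anchors copy $a_i$. Thus, for every $N\ge i(z)$,

$$u_N(z)\ge h(z),\qquad B_z(a_N)=B_z(a_{i(z)}).\tag{8}$$

**4. The envelope is close to the final model.**
Put $N=\max_{z\preceq x}i(z)$, $i=i(x)$ and $J=J(x)$. Then $n_N\le J$, so $N$ and $\ell_i$ are $O(J)$ by (5). Combining (7), (8) and (6),

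$$B_x(u_N)-B_x(q_i)\le(t+1)N+t\ell_i+1=O(\kappa J).$$

Also $K(e_i,u_N)=O(J+\kappa)$ by Lemma 3(c). Lemma 2(a) now gives

$$\|u_N-q_i\|_x^2=O(\kappa J).$$

**Conclusion.** Exchange $\max$ and $\min$ to obtain a lower envelope $u'_N$ with the same bound. At every prefix of $x$ we have $u'_N\le h\le u_N$. Therefore

$$H(x)\le\|u_N-q_i\|_x^2+\|u'_N-q_i\|_x^2=O(\kappa J).$$

This proves Theorem 3. ∎

## MDL matches Solomonoff's rate, sequence by sequence

**Theorem 4.** Assume property 3 and $\alpha>1$. Let $P\in\mathcal A$ and $k=K_{\mathcal A}(P)$. Whenever $P(x)>0$,

$$\|h-p\|_x^2=O\bigl(k+D(x\mid P)\bigr).$$

Consequently,

$$L_\alpha(\omega,P)=O\bigl(k+D(\omega\mid P)\bigr)\ \text{ for every $P$-ML-random }\omega,\qquad \mathbb E_PL_\alpha=O(k).$$

With property 3′ in place of 3, the bound for $x$ holds with an extra factor $\kappa(|x|)$.

## Proof: compare the final model with the source

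Write $D=D(x\mid P)$, and keep the notation $\kappa$ from above.

**1. All selected models are simple.**
This step is Milovanov's. For $y\preceq x$, admissibility and (1) give

$$\alpha K_{\mathcal A}(Q_y)\le\alpha k+\log\frac{Q_y(y)}{P(y)}+s\le\alpha k+K_{\mathcal A}(Q_y)+D+O(1).$$

Hence $J(x)=O(k+D)$.

**2. The final model is close to the source.**
This is a form of Vovk's estimate in *On a Randomness Criterion* (1987). Let $q$ be the forecaster of $Q_x$, and use shortest indices for both models. Lemma 2(a) gives

$$2\bigl(B_x(q)-B_x(p)\bigr)+\|p-q\|_x^2\le O(k+\kappa).$$

Apply Lemma 1 to $\operatorname{step}(p,q)$, and bound its likelihood by (3) and (1):

$$2\bigl(B_x(p)-B_x(q)\bigr)+\|p-q\|_x^2\le O(k+J(x)+D+\kappa).$$

Adding the two inequalities gives $\|p-q\|_x^2=O(k+D+\kappa)$.

**Conclusion.** We have $\|h-p\|_x^2\le2H(x)+2\|p-q\|_x^2$, so Theorem 3 gives the finite bounds. Under property 3, let $x$ increase to $\omega$, and use (2) for the expectation. ∎

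## The source may lie outside the class

Put $\mathrm{KL}_n(P\|Q)=\sum_{|x|=n}P(x)\log\bigl(P(x)/Q(x)\bigr)$.

**Theorem 5.** Assume property 3 and $\alpha>1$. Let $P$ be any probability measure, computable or not. For every $n$ and every $Q\in\mathcal A$ with finite $\mathrm{KL}_n(P\|Q)$,

$$\mathbb E_P\|h-p\|^2_{\omega_{1:n}}=O\bigl(K_{\mathcal A}(Q)+\mathrm{KL}_n(P\|Q)\bigr).$$

Minimized over $Q$, the right side is the cumulative form of the index of resolvability. No independence or stationarity is needed.

*For this index, see Barron–Cover, Minimum Complexity Density Estimation (1991).*

*Proof.* Put $D=D(\omega_{1:n}\mid Q)$. By (2), $\mathbb E_Q2^{D/2}\le2$. Jensen's inequality gives

$$\tfrac12\mathbb E_PD-\mathrm{KL}_n(P\|Q)=\mathbb E_P\log\frac{2^{D/2}Q(\omega_{1:n})}{P(\omega_{1:n})}\le1.$$

Theorem 4, applied to $Q$, now bounds $\mathbb E_P\|h-q\|^2_{\omega_{1:n}}$ as required. Pinsker's inequality and the chain rule give $\mathbb E_P\|q-p\|^2_{\omega_{1:n}}\le\mathrm{KL}_n(P\|Q)$. The triangle inequality finishes the proof. ∎

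## The linear orders cannot be improved

Use the polynomial-time class, and let $\lambda$ be the fair coin. Choosing a bit *against* a forecaster means choosing one to which it gives probability at most $1/2$, with 0 preferred in a tie.

**The term $k$.** Choose $n$ bits against $h$, obtaining $w$. The source $\delta_w$ has $k=O(n)$ and $D=0$, and the error is at least $n/4$.

**The term $D$.** Theorem 4 for the all-zero source gives $\sum_ih(0^i)^2=O(1)$. Prefix a fixed $\lambda$-random sequence by $0^n$. Its deficiency for $\lambda$ is $O(n)$, and the error is at least $n/4-o(n)$.

**The term $J$.** Take $\alpha$ rational and $s=0$, and break ties by the length-lexicographic order of programs. Let $n$ be large. The list of halting programs of length at most $n$ has complexity at most $n+O(\log n)$. Comparison with $\lambda$ shows that the first $n$ selected models come from this list, so the list determines them.

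Choose $n$ bits against $h$, then $\lceil3\alpha n\rceil$ bits against the uniform mixture of the listed models. Call the result $x$. The model $\delta_x$ has score at most $\alpha n+O(\log n)$ on every prefix, so $J(x)\le n+O(\log n)$. Every listed model has score at least $2\alpha n-1$ at $x$.

Thus $K_{\mathcal A}(Q_x)>n$ and $-\log Q_x(x)=O(\log n)$. Since $(1-v)^2\le-\ln v$ for $0<v\le1$, the forecaster $q$ of $Q_x$ has $B_x(q)=O(\log n)$. But $B_x(h)\ge n/4$, so $H(x)\ge(1/4-o(1))J(x)$.

## Without combination, the error can be almost quadratic

**Theorem 6.** There is a class with properties 1, 2 and 3′ such that the following holds for every $\alpha>1$. Run exact MDL, breaking ties by any fixed ordering of the models. For some $\gamma>0$, there are deterministic sources $P\in\mathcal A$ of arbitrarily large complexity $k$ whose output $\omega$ satisfies

$$D(\omega\mid P)=0,\qquad L_\alpha(\omega,P)\ge\gamma\,\frac{k^2}{\log^2k}.$$

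So both bounds in Theorem 2 are nearly tight under its hypotheses, and the factor $\kappa$ in Theorem 4 cannot be deleted.

## Proof: models of different complexities take turns failing

Poland and Hutter's Example 8 has equally simple models fail one after another. A mixture would defeat that example. We give the models different complexities and balance their scores by likelihood handicaps.

**1. The class.**
Let $\Omega$ be Chaitin's halting probability, with computable nondecreasing rational approximations $\Omega_t$ and $\Omega_0=0$. For a word $z$, put $T(z)=\min\{t:\Omega_t\ge0.z\}$, possibly infinite. The relation $t\ge T(z)$ is decidable.

A **header** encodes a word $z$, positive integers $g,N,G_0,\ldots,G_{N-1}$ with $gN\le|z|$, and a permutation $\pi$ of $\{0,\ldots,N-1\}$. Use a decidable prefix-free code that writes $z$ literally after its length and uses logarithmically many bits per integer. Make the code length independent of $\pi$.

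Given a header, the **level** of $t$ is the largest $i<N$ with $t\ge T(z_{1:gi})$. The measure $V_t$ acts as follows.

- Toss a fair coin until the output is a header, possibly forever. Let $i$ be the level of $t$ for that header.
- Print $T(z)$ ones.
- Print one bit, equal to 1 with probability $2^{-G_i}$.
- In each subsequent turn $m=0,1,\ldots$, print one bit. It equals 1 with probability $2^{-g}$ if $\pi(m\bmod N)=i$, and with probability 1 otherwise.

An index lists finitely many measures $V_t$ and $\delta_y$, with positive rational weights summing to 1. This class has properties 1, 2 and 3′.

**2. High levels are expensive.**
Take $n$ large, and let $z$ be the first $n$ bits of $\Omega$. There is $E=O(\log n)$ such that, for all $j\le n$:

- the index listing only $V_{T(z_{1:j})}$ has complexity at most $j+E$;
- an index listing a $V_t$ with $t\ge T(z_{1:j})$, or a $\delta_y$ with $|y|\ge T(z_{1:j})$, has complexity at least $j-E$.

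The first claim holds because $z_{1:j}$ determines $T(z_{1:j})$. For the second, the index determines a number $t\ge T(z_{1:j})$, and the first $j$ bits of $\Omega_t$ are then $z_{1:j}$. Chaitin's theorem gives $K(z_{1:j})\ge j-O(1)$.

For a small constant $\varepsilon>0$, set

$$g=\lceil2\alpha E\rceil+3,\qquad N=\lfloor\varepsilon n/\log n\rfloor,\qquad G_i=\lceil\alpha g(N-i)\rceil .$$

Since $g>2E$, the two claims show that $T(z_{1:gi})$ has level exactly $i$. The header $w$ has length $n+O(\varepsilon n)$, and $gN=O(\varepsilon n)$. We choose $\pi$ in step 4.

**3. The winner relies on a level that has not yet failed in this round.**
Let $x=w1^{T(z)+1+m}$, where $m=\rho N+m'$ and $0\le\rho,m'<N$. Put

$$I=\{\pi(0),\ldots,\pi(m'-1)\},\qquad A=|w|+\alpha gN+g\rho .$$

A measure $V_t$ of level $i$ has

$$-\log V_t(x)=|w|+G_i+g\rho+g\,\mathbf 1_{i\in I}.\tag{9}$$

For any $i\notin I$, the model $V_{T(z_{1:gi})}$ therefore has score at most $A+\alpha E+1$. Since $\alpha>1$, this is less than $\alpha(n-E)$ for small $\varepsilon$ and large $n$.

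So the winner $W$ has complexity below $n-E$. Fix a shortest index for each model. The index of $W$ lists no $\delta_y$ with $\delta_y(x)>0$, because that would require $|y|\ge|x|>T(z)$.

Let $i$ be the highest level listed in this index. Then $K_{\mathcal A}(W)\ge gi-E$, and so

$$-\log W(x)\le A-\alpha gi+2\alpha E+1.$$

By (9), each component of level below $i$ gives $x$ probability at most $2^{-(A-\alpha gi+g)}\le W(x)/4$. If $i\in I$, the same would hold for every component, which is impossible.

Thus $i\notin I$, and the components of level $i$ supply at least three quarters of $W(x)$. If $\pi(m')=i$, then

$$W(0\mid x)\ge\tfrac34(1-2^{-g})>\tfrac12.\tag{10}$$

**4. One schedule works in every round.**
Consider the models of complexity below $n-E$. By (9), the score of each is $|w|+g\rho$ plus a quantity depending only on the model and on $I$. Hence the winner and its highest level depend only on $I$. Call this level $i(I)$, and define successively

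$$\pi(m')=i\bigl(\{\pi(0),\ldots,\pi(m'-1)\}\bigr).$$

Since $i(I)\notin I$, this is a permutation. Inequality (10) now holds in all $N^2$ turns.

**Conclusion.** Take $P=\delta_y$ with $y=w1^{T(z)+1+N^2}$. The word $y$ is computable from $w$, so $k=O(n)$. These sources are distinct for distinct $n$, so $k\to\infty$. The deficiency is zero and the error is at least $N^2/4$. ∎

## Open questions

**1. Ordinary MDL.** Do Theorems 3 and 4 hold for polynomial-time measures at $\alpha=1$? Our proof needs $\alpha>1$ both for the list of candidates and for the bound on $J$.

**2. Rare outcomes.** Does the linear hindsight bound hold for squared Hellinger distance? Our switches rely on the loss changing by at most 1 in a single step.
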